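# Multi-Task Optimization with Optimal Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task optimization passes parameters between related problems, in the hope that useful building blocks spread and harmful ones do not. We prove that this can be guaranteed on smooth nonconvex landscapes. Suppose a loss is a sum of terms acting on unknown orthogonal subspaces. We give a transfer iteration with fixed coefficients that turns $K$ models into one that is, in expectation, almost as good as the best model assembled by taking each subspace from a possibly different parent. It never evaluates the loss and never learns the subspaces. For relative error $\eta$ it uses $\tilde O(K\eta^{-8})$ gradients, whatever the dimension $d$ and the number of subspaces. A variant globally minimizes rotated block-separable functions, with bounded blocks and quadratic growth, using polylogarithmically many gradients in $d$. We also analyze the multi-task gradient descent of Bai, Gupta and Ong itself. With decaying transfer and many subproblems, it is asymptotically no worse than independent training. Under a gap condition, a global optimum found for one weight vector spreads to all of them.

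## I. Introduction

When learning tasks conflict, one often trains a set of models, each minimizing a different scalarization of the task losses. Bai, Gupta and Ong [1] solve these subproblems together by *multi-task gradient descent* (MTGD), which mixes the parameters of neighboring subproblems at every step. Their analysis compares convergence bounds for strongly convex losses. Their neural network experiments lead them to suggest a different benefit, namely that transfer helps subproblems leave inferior local optima.

This suggestion expresses a basic premise of multi-task optimization: a task can inherit the useful parts of other solutions without being told which parts are useful [2], [3]. There is reason to doubt it. The average of two local minima can be worse than both, and a fixed transfer matrix cannot tell the better model from the worse. Comparing losses does not remove the difficulty. It selects whole models, whereas every available model may be good in some respects and poor in others.

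In this paper we show that transfer combined with gradient steps can perform the selection itself. Because it uses only linear combinations and gradients, it does so in every additive component of the loss at once. We make three contributions.

- We give a crossover iteration whose output competes with the best component-wise recombination of its parents, for every orthogonal additive decomposition of the loss simultaneously. Two parents need $O(\eta^{-4})$ gradients, and $K$ parents need $\tilde O(K\eta^{-8})$. Neither convexity nor relatedness of the tasks is assumed (Theorems 1 and 2).
- We globally minimize rotated block-separable functions, under a growth condition, with $O(\log^5 d+\log(1/\epsilon))$ gradients. This is far fewer than are needed to identify the blocks (Theorem 3 and Corollary 1).
- We prove the suggestion of [1] for MTGD with a decaying schedule, in the limit of many subproblems (Theorem 4).

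Section II reviews earlier work, and Section III fixes the setting. Section IV contains the algorithms and proofs. Section V works out two examples, and Section VI concludes.

## II. Background

### A. Transfer in Multi-Task Optimization

Implicit transfer of genetic material motivates evolutionary multitasking [2], and its role has been examined experimentally [3]. Coupling gradient flows to find better minima goes back at least to coupled local minimizers [4]. For nonconvex distributed gradient descent, the standard guarantees concern stationary points and local minima [5]. They do not say which local minimum is reached.

### B. Recombination and Hidden Separability

The idea that a population processes many building blocks at once is due to Holland [6]. Partition crossover [7] returns the best of exponentially many recombinations, but it is given the interaction structure. Linkage learning first discovers that structure by probing [8]. Model soups [9] combine whole models using scalar coefficients.

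For rotated sums of double wells, Leng, Zheng and Wu [10] give a quantum algorithm using $\tilde O(d^3)$ value queries. Herman et al. [11] study rotated block-separable functions and describe a classical method that recovers the blocks from Hessians with $O(d^3)$ work. Forming one Hessian from gradients takes order $d$ evaluations. Consensus-based optimization has also been studied for functions that are separable in unknown coordinates [12]. Langevin dynamics decouples over blocks, but it crosses barriers in time exponential in their height divided by the temperature. We know of no earlier method that competes with the best recombination at a cost that is dimension-free and polynomial in the accuracy.

### C. Spatial Coupling and Front Propagation

In a spatially coupled system, the state of lower potential tends to invade the others. In coding theory this is called threshold saturation [13]. The proof for vector recursions in [14] requires monotonicity. Takeuchi, Tanaka and Kasai [15] use a stress tensor in a continuum approximation, with the boundary fixed at the optimum. Risler [16] describes invasion for gradient systems in one space dimension, under generic assumptions on the potential.

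We borrow the invasion picture and the use of conservation laws from this literature. Theorem 4 needs no monotonicity, genericity or fixed boundary, and it holds in every lattice dimension. Its proof also uses the idea of Struwe's monotonicity trick [17], localized energy estimates as in [18], and the argument behind Allard's strong constancy lemma [19].

## III. Preliminaries

### A. Subproblems and Multi-Task Gradient Descent

Let $f(\theta|\lambda)$ be the loss of a model $\theta\in\mathbb R^d$ on the subproblem with descriptor $\lambda$, for example a weighted sum of task losses. For descriptors $\lambda_1,\dots,\lambda_N$, the MTGD iteration of [1] is

$$\theta_i^{t+1}=\sum_{j}M_{ij}^t\theta_j^t-\alpha\nabla_\theta f(\theta_i^t|\lambda_i).\tag{1}$$

The transfer coefficients are nonnegative, sum to one in each row, and are switched off after a time $T_0$. When only one subproblem is under discussion, we write its loss as $f(\theta)$.

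A function $W$ is *$\beta$-smooth* if $\nabla W$ is $\beta$-Lipschitz. Then

$$|W(y)-W(x)-\nabla W(x)\cdot(y-x)|\le\tfrac\beta2|y-x|^2.\tag{2}$$

If also $W\ge0$, then $|\nabla W|^2\le2\beta W$.

### B. Modules and Recombinations

**Definition 1 (Modular Function).** A function $F$ is *modular* if

$$F(\theta)=\sum_{\nu=1}^BF_\nu(P_\nu\theta),$$

where the $P_\nu$ are orthogonal projections onto mutually orthogonal subspaces spanning $\mathbb R^d$, and each *module* $F_\nu$ is $\beta$-smooth on its subspace. A differentiable loss $f$ is *$\zeta$-close* to $F$ if $|\nabla f-\nabla F|\le\zeta$ everywhere.

**Definition 2 (Recombination).** The *recombinations* of parents $a_1,\dots,a_K$ form the set

$$Z=\Big\{\sum_\nu P_\nu a_{j(\nu)}:\ j(1),\dots,j(B)\in\{1,\dots,K\}\Big\}.$$

Modules may have any dimension and any number of local minima. Every $\beta$-smooth loss is modular with $B=1$. If several task losses share the same subspaces, so do all their weighted sums. Our algorithms call only $\nabla f$, and they are given neither $B$ nor the $P_\nu$.

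## IV. Optimal Recombination and its Theoretical Analysis

### A. Crossover by Transfer

Given parents $a,b$ and an integer $\ell\ge1$, put $n=\ell^2$ and $\alpha=1/(2\beta n)$. Take one gradient step from each parent:

$$a'=a-\nabla f(a)/\beta,\qquad b'=b-\nabla f(b)/\beta,\qquad o=(a'+b')/2.$$

Fill two edges of an array $(\theta_{ij})_{0\le i,j\le n}$ with short ramps from $o$ to $a'$ and to $b'$:

$$\theta_{i0}=o+\min\{i/\ell,1\}(a'-o),\qquad\theta_{0j}=o+\min\{j/\ell,1\}(b'-o).\tag{3}$$

For $0\le i,j<n$, compute

$$\begin{aligned}y_{ij}&=\tfrac12(\theta_{i+1,j}+\theta_{i,j+1}),&g_{ij}&=\nabla f(y_{ij}),\\ \theta_{i+1,j+1}&=2y_{ij}-\theta_{ij}-\alpha g_{ij},&x_{ij}&=y_{ij}-g_{ij}/\beta.\end{aligned}\tag{4}$$

Let $w_j=2(n-j)/(n(n+1))$ for $0\le j<n$. These weights sum to one. The procedure $\mathrm{Cross}(a,b)$ returns $x_{ij}$ with probability $w_iw_j$. Its *mean output* is $\bar x=\sum_{ij} w_iw_jx_{ij}$.

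Read along the antidiagonals $i+j=t$, recursion (4) is neighbor averaging with momentum. It discretizes the wave equation $\theta_{uv}=-\nabla f(\theta)$, which has the classical conservation laws

$$\partial_uf+\partial_v\tfrac12|\theta_u|^2=0,\qquad\partial_vf+\partial_u\tfrac12|\theta_v|^2=0.$$

The first keeps the average loss below $f(b)$, up to the cost of the ramps. The second keeps the same average below $f(a)$. We now make this precise for the discrete iteration.

### B. Optimal Recombination of Two Models

**Lemma 1.** *Let $W$ be $\beta$-smooth. Run $\mathrm{Cross}(a,b)$ with each gradient replaced by a vector within distance $\zeta$ of $\nabla W$ at the same point. Then the output $x$ satisfies*

$$\mathbb E\,W(x)\le\min\{W(a),W(b)\}+\frac{8\beta|a-b|^2}{\ell}+\frac{11\ell^2\zeta^2}{\beta}.$$

*Proof.* Transposing the array exchanges $a$ and $b$ and preserves the output weights. It therefore suffices to prove the bound with $W(b)$ in place of the minimum.

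Define

$$p_{ij}=\theta_{i+1,j}-\theta_{ij},\qquad m_{ij}=\tfrac12(\theta_{ij}+\theta_{i,j+1}).$$

Fix $i,j<n$ and abbreviate $y=y_{ij}$, $g=g_{ij}$, $p=p_{ij}$ and $p'=p_{i,j+1}$. By (4),

$$p'=p-\alpha g,\qquad m_{ij}=y-p/2,\qquad m_{i+1,j}=y+p'/2.$$

Applying (2) twice at $y$ gives

$$W(m_{i+1,j})-W(m_{ij})\le\tfrac12\nabla W(y)\cdot(p+p')+\tfrac\beta8(|p|^2+|p'|^2).$$

We have $\frac12g\cdot(p+p')=\beta n(|p|^2-|p'|^2)$. Replacing $\nabla W(y)$ by $g$ costs at most

$$\tfrac\zeta2(|p|+|p'|)\le\zeta^2/\beta+\tfrac\beta8(|p|^2+|p'|^2).$$

Two further applications of (2), with Young's inequality in the second, give

$$W(x_{ij})\le W(y)-\frac{|\nabla W(y)|^2}{2\beta}+\frac{\zeta^2}{2\beta},$$

$$W(y)\le W(m_{i+1,j})+\frac{|\nabla W(y)|^2}{2\beta}+\frac\beta4|p'|^2.$$

Hence both $W(m_{i+1,j})$ and $W(x_{ij})$ are at most

$$W(m_{ij})+\beta n(|p|^2-|p'|^2)+\tfrac\beta2(|p|^2+|p'|^2)+2\zeta^2/\beta.\tag{5}$$

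Multiply (5) by $w_j$ and sum over $j$. For $1\le j\le n$, the coefficient of $|p_{ij}|^2$ is a positive multiple of

$$(n-j)(n+\tfrac12)-(n-j+1)(n-\tfrac12)=\tfrac12-j<0.$$

The coefficient of $|p_{i0}|^2$ is $\beta(n+\frac12)w_0\le2\beta$. Writing $A_i=\sum_jw_jW(m_{ij})$ and $X_i=\sum_jw_jW(x_{ij})$, we obtain

$$\max\{A_{i+1},X_i\}\le A_i+2\beta|p_{i0}|^2+2\zeta^2/\beta.$$

By (3), $\sum_i|p_{i0}|^2=|a'-b'|^2/(4\ell)$. Thus, for every $i$,

$$X_i\le A_0+\frac{\beta|a'-b'|^2}{2\ell}+\frac{2n\zeta^2}\beta.\tag{6}$$

It remains to bound $A_0$. Completing the square in (2) gives, for every $z$,

$$W(z)\le W(b)+\tfrac\beta2|z-b+\nabla W(b)/\beta|^2\le W(b)+\beta|z-b'|^2+\zeta^2/\beta.$$

For $j\ge\ell$ we have $m_{0j}=b'$. The other indices have total weight at most $2/\ell$ and satisfy $|m_{0j}-b'|\le|a'-b'|/2$. Therefore

$$A_0\le W(b)+\frac{\beta|a'-b'|^2}{2\ell}+\frac{\zeta^2}\beta.$$

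Finally, $|a'-b'|\le2|a-b|+2\zeta/\beta$. Substitute these bounds into (6), use $2n+1+8/\ell\le11\ell^2$, and average over $i$. ∎

**Theorem 1.** *Let $f$ be $\zeta$-close to a modular function $F$. With $\ell^4+2$ gradient evaluations, $x=\mathrm{Cross}(a,b)$ satisfies*

$$\mathbb E\,F(x)\le\min_{z\in Z}F(z)+\frac{8\beta|a-b|^2}\ell+\frac{22\ell^2\zeta^2}\beta.$$

*Proof.* Split the modules into two groups, according to which parent has the smaller module loss. Let $P$ be the projection onto one group and $W$ the sum of its modules. Then $W$ is $\beta$-smooth, and $P\nabla f(\theta)$ is within $\zeta$ of $\nabla W(P\theta)$.

All coefficients in (3) and (4) are scalars that do not depend on the oracle's answers. The projected array is therefore a run of $\mathrm{Cross}(Pa,Pb)$ for $W$, with gradient errors at most $\zeta$. Apply Lemma 1 to both groups and add. The two minima sum to $\min_ZF$, and the two squared distances sum to $|a-b|^2$. ∎

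When $f=F$, the last term vanishes. The procedure then competes with all $2^B$ recombinations to within $\eta\beta|a-b|^2$, using $O(\eta^{-4})$ gradients. When $f$ is only close to $F$, the bound carries over to $f$ with an added error of $2\sup|f-F|$.

### C. Recombination of Many Models

For $K\ge2$ parents we use a knockout tournament. A proximal term prevents the offspring from drifting too far apart. Assume $F$ is bounded below, and put

$$\Delta_0=F(a_1)-\inf F,\qquad R=\max_{z\in Z}|z-a_1|,\qquad H=\lceil\log_2K\rceil.$$

Given $\eta\in(0,1]$, pad the parents to $2^H$ with copies of $a_1$. In each of $H$ rounds, pair the current models and replace each pair by an output of Cross. Every call uses fresh randomness, the loss $f(\theta)+\frac{\eta\beta}2|\theta-a_1|^2$, the smoothness parameter $2\beta$, and $\ell=\lceil1024H/\eta^2\rceil$.

**Theorem 2.** *Let $f$ be $\zeta$-close to $F$. The tournament uses $O(KH^4\eta^{-8})$ gradient evaluations, and its output satisfies*

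$$\mathbb E\,F(x)\le\min_{z\in Z}F(z)+\eta(\Delta_0+\beta R^2)+\frac{8KH\ell^2\zeta^2}\beta.$$

*Proof.* Group the modules by their best parent, which gives at most $K$ groups. Fix a group, with projection $P$, summed loss $G$ and best parent $a_*$. Put

$$\Delta_P=G(Pa_1)-\inf G,\qquad R_P=\max_j|P(a_j-a_1)|.$$

Summing over the groups gives $\sum_P\Delta_P=\Delta_0$ and $\sum_PR_P^2\le R^2$.

The projected tournament acts on the $2\beta$-smooth function

$$W(y)=G(y)-\inf G+\tfrac{\eta\beta}2|y-Pa_1|^2.$$

This function satisfies $|y-y'|^2\le\frac4{\eta\beta}(W(y)+W(y'))$. Also, (2) and $|\nabla G(Pa_1)|^2\le2\beta\Delta_P$ give

$$M:=\max_jW(Pa_j)\le2\Delta_P+\tfrac32\beta R_P^2.$$

For a random model $x$, write $v(x)=\mathbb E\,W(Px)$. Apply Lemma 1 conditionally on the inputs of a call, and use concavity of the minimum. An offspring $x$ of $a,b$ then satisfies

$$v(x)\le\min\{v(a),v(b)\}+\gamma\,(v(a)+v(b))+\xi,\tag{7}$$

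where $\gamma=64/(\eta\ell)\le\eta/(16H)$ and $\xi=6\ell^2\zeta^2/\beta$.

By induction on the rounds, every model in the tournament has

$$v\le(1+2\gamma)^H(M+H\xi)\le2(M+H\xi).$$

Following (7) from $a_*$ to the final output gives

$$v(x)\le W(Pa_*)+4\gamma H(M+H\xi)+H\xi\le W(Pa_*)+\tfrac\eta4M+\tfrac54H\xi.$$

Consequently,

$$\mathbb E\,G(Px)\le G(Pa_*)+\tfrac\eta2\Delta_P+\tfrac78\eta\beta R_P^2+8H\ell^2\zeta^2/\beta.$$

Sum over the groups. The tournament makes fewer than $2K$ calls, which gives the stated cost. ∎

Any subproblem can run this tournament with its own loss, taking the models of the other subproblems as parents alongside its own. Irrelevant or harmful parents affect the guarantee only through the error terms.

Under quadratic growth, the mean output gives a deterministic guarantee for every module. Suppose each $F_\nu$ is twice continuously differentiable and has a minimizer $y_\nu$ such that

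$$F_\nu(y)-F_\nu(y_\nu)\ge\tfrac\mu2|y-y_\nu|^2\ \text{ for all }y,\qquad\nabla^2F_\nu(y)\succeq\mu I\ \text{ for }|y-y_\nu|\le\delta.\tag{8}$$

This permits arbitrarily many other local minima. Put $\kappa=\beta/\mu$.

**Theorem 3.** *Let $f=F$ satisfy (8), and let $\rho\ge\delta$. Suppose $|P_\nu a_j-y_\nu|\le\rho$ for all $\nu,j$. Suppose also that for each $\nu$, some parent satisfies $|P_\nu a_j-y_\nu|^2\le\delta^2/(2\kappa)$.*

*Set $x_1=a_1$ and $\ell=\lceil192\kappa^3\rho^2/\delta^2\rceil$. Obtain $x_j$ by taking $\lceil\kappa\ln2\kappa\rceil$ gradient steps of size $1/\beta$ from the mean output of $\mathrm{Cross}(x_{j-1},a_j)$. Then $t$ further steps from $x_K$ end within distance $\delta\sqrt B\,e^{-t/\kappa}$ of the global minimizer.*

*Proof.* Fix a module. Let $D$ and $A$ be the squared distances from $y_\nu$ to $P_\nu x_{j-1}$ and to $P_\nu a_j$. We maintain $D\le2\kappa^2\rho^2$ by induction. Jensen's inequality, (8) and Lemma 1 give

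$$|P_\nu\bar x-y_\nu|^2\le\kappa\min\{D,A\}+\frac{32\kappa}\ell(D+A)\le\kappa\min\{D,A\}+\frac{\delta^2}2.$$

The right side is at most $\frac32\kappa\rho^2$. Gradient steps do not increase $F_\nu$, so by (2) and (8) they multiply this squared distance by at most $\kappa$ in total. This closes the induction.

If $\min\{D,A\}\le\delta^2/(2\kappa)$, then $P_\nu\bar x$ lies within $\delta$ of $y_\nu$. In that ball each step contracts the distance by a factor $1-1/\kappa$, so $|P_\nu x_j-y_\nu|^2\le\delta^2/(2\kappa)$. This inequality therefore holds from the first good parent onward, and in particular for $j=K$. The same contraction applies to the final $t$ steps in every module. ∎

**Corollary 1.** *Let $d\ge2$, let $f=F$ satisfy (8), and suppose every module has dimension at most $r$ and $|y_\nu|\le\rho_0$, where $\rho_0\ge\delta$. For $\epsilon<\delta$, the global minimizer can be found to within distance $\epsilon$, with probability at least $1-1/d$, using $O(\log^5d+\log(\delta/\epsilon))$ gradients. The implied constant depends only on $r$, $\kappa$ and $\rho_0/\delta$.*

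*Proof.* Draw the parents independently from $\mathcal N(0,\rho_0^2I)$. Each satisfies the closeness condition in a given module with probability at least some $p=p(r,\kappa,\rho_0/\delta)>0$. With $K=\lceil3p^{-1}\ln d\rceil$, every module has a good parent except with probability $d^{-2}$. Gaussian tail bounds allow $\rho^2=O(\rho_0^2\log d)$, with the same failure probability. Thus $K$ and $\ell$ are both $O(\log d)$, and Theorem 3 applies. ∎

### D. Escaping Local Optima by Multi-Task Gradient Descent

The crossover uses momentum and auxiliary models. We now show that the original iteration (1), with one model per subproblem, also performs selection.

Let the descriptors range over $\Omega=[0,1]^k$, and start all subproblems at the same model $\theta^0$. We assume:

- $f\ge0$ and $f(\theta^0|\lambda)\le1$;
- the gradient of $f$ in $(\theta,\lambda)$ jointly is 1-Lipschitz;
- $\nabla_\lambda f$ takes values in a compact convex subset $\mathcal C$ of the unit ball.

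These bounds are a normalization. For instance, weighted sums of bounded nonnegative smooth losses satisfy them after division by a constant.

Let $U_s(\lambda)$ be the loss of subproblem $\lambda$ after independent gradient flow for time $s$. Put $c(v)=\max_{p\in\mathcal C}p\cdot v$. Let $\mathcal V_s$ be the set of functions $V$ on $\Omega$ such that

$$V\le U_s,\qquad V(\lambda)-V(\lambda')\le c(\lambda-\lambda')\quad\text{for all }\lambda,\lambda'.$$

Every $V\in\mathcal V_s$ satisfies

$$V(\lambda)\le\min_{\lambda'}\,[\,U_s(\lambda')+c(\lambda-\lambda')\,],\tag{9}$$

and the right side itself belongs to $\mathcal V_s$. Such a loss profile is no worse than independent training, has no jumps, and benefits from a good run at any other weight.

Divide $\Omega$ into $N=q^k$ equal cubes, with one subproblem at each center. Set

$$\alpha=q^{-2},\qquad\omega_t=\frac1{t+q^{9/4}},\qquad D_t=\frac{q^2\omega_t}{\ln q},\qquad T=\lceil q^{5/2}\rceil.$$

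Take $M_{ij}^t=D_t$ for cubes sharing a face, and put the remaining weight on the diagonal. Draw $T_0\in\{0,\dots,T-1\}$ with probabilities $\omega_t/J$, where $J=\sum_{t<T}\omega_t\sim\frac14\ln q$. Stop transferring at time $T_0$. For large $q$ the coefficients are symmetric and nonnegative, with $M_{ii}^t\ge\frac12$, as in [1].

Let $u^t$ be the function equal to $f(\theta_i^t|\lambda_i)$ on cube $i$, and let $f^*(\lambda)=\inf_\theta f(\theta|\lambda)$.

**Theorem 4.** *Fix $k$ and $s$, and let $q\to\infty$.*

*(a) Uniformly in $f$, $\mathcal C$ and $d$,*

$$\mathbb E\inf_{V\in\mathcal V_s}\|u^{T_0}-V\|_{L^1(\Omega)}\to0.$$

*(b) Fix $f$. Suppose there are $\gamma,\mu>0$ such that $|\nabla_\theta f|^2\ge\mu(f-f^*)$ wherever $f-f^*<\gamma$. If $U_s(\lambda')<f^*(\lambda')+\gamma$ for a single $\lambda'$, then*

$$\mathbb E\|u^{T_0}-f^*\|_{L^1(\Omega)}\to0.$$

*(c) Suppose $f=\sum_\nu f_\nu(P_\nu\theta|\lambda)$, with each $f_\nu$ satisfying the standing assumptions. Then (a) and (b) apply to each module separately. In particular, $\lambda'$ may differ between modules.*

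*Proof.* Part (c) follows from the others because (1) decouples over modules.

Put $h=1/q$, and consider the run that transfers until time $T$. Regard $\theta^t$ and $u^t$ as constant on cubes, and extend them by even reflection to the torus $(\mathbb R/2\mathbb Z)^k$. Write $\langle\cdot\rangle$ for the mean over the torus.

In this proof $a,b$ denote coordinate directions. Let $\partial_a$, $\partial_a^-$ and $\partial_a^c$ be the forward, backward and centered difference quotients, and put $\Delta_h=\sum_a\partial_a^-\partial_a$. Since $\alpha=h^2$, iteration (1) reads

$$\theta^{t+1}=\theta^t-\alpha r^t,\qquad r^t=\nabla_\theta f-D_t\Delta_h\theta^t.$$

Define

$$\Gamma_t=\frac{D_t}2\sum_a\langle|\partial_a\theta^t|^2\rangle,\qquad\varrho_t=\langle|r^t|^2\rangle,\qquad I_t=\sqrt{\varrho_t\Gamma_t/D_t}.$$

Both $D_t$ and $h/D_t$ tend to zero uniformly for $t\le T$. All constants below are independent of $f$ and $d$.

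*Step 1: decay of the transfer removes disagreement.* Each iteration is a gradient step for the energy $\langle u\rangle+\Gamma$. Its step size times the smoothness constant is at most $h^2+4kD_t\le1$ for large $q$. Since $D_t/D_{t+1}=1+\omega_t$,

$$\langle u^{t+1}\rangle+(1+\omega_t)\Gamma_{t+1}\le\langle u^t\rangle+\Gamma_t-\tfrac\alpha2\varrho_t.$$

As $\Gamma_0=0$ and $\omega_t$ decreases, it follows that

$$\langle u^t\rangle+\Gamma_t\le1,\qquad\sum_{t<T}\big(\tfrac\alpha2\varrho_t+\omega_t\Gamma_t\big)\le1.\tag{10}$$

By (10) and Cauchy–Schwarz,

$$\mathbb E\,\Gamma_{T_0}\le\frac1J,\qquad\mathbb E\,\varrho_{T_0}\le\frac{2q^{-1/4}}J,\qquad\mathbb E\,I_{T_0}\le\frac{\sqrt{2\ln q}}J.$$

All three tend to zero. Moreover, $T_0\ge t_s:=\lceil s/\alpha\rceil$ with probability tending to one.

*Step 2: comparison with independent training.* For $t\le t_s$, the averaging in (1) is a contraction in the supremum norm. Hence

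$$\|\partial_a\theta^{t+1}\|_\infty\le(1+\alpha)\|\partial_a\theta^t\|_\infty+\alpha,$$

and so $|\partial_a\theta^t|\le C_s$. The same bound holds for the iterates $y^t$ without transfer.

Put $z^t=\theta^t-y^t$. Summation by parts gives $\langle z^t\cdot\Delta_h\theta^t\rangle\le C_s$, and we also have $|\Delta_h\theta^t|\le C_s/h$. Thus

$$\langle|z^{t+1}|^2\rangle\le(1+\alpha)^2\big(\langle|z^t|^2\rangle+C_s\alpha D_0\big),$$

which yields $\langle|z^{t_s}|^2\rangle\le C_sD_0$.

Along independent gradient descent and gradient flow, $|\nabla_\theta f|\le\sqrt2$. The Euler error is therefore $O_s(\alpha)$, and $U_s$ is $C_s$-Lipschitz. We conclude that

$$\langle|u^{t_s}-U_s|\rangle+\Gamma_{t_s}\to0.$$

Now fix a smooth $\varphi\ge0$ on the torus, sampled at cube centers, and let

$$E_t^\varphi=\Big\langle\varphi\Big(u^t+\frac{D_t}2\sum_a|\partial_a\theta^t|^2\Big)\Big\rangle.$$

Expand one step, sum by parts, and use $D_{t+1}\le D_t$. This gives

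$$E_{t+1}^\varphi-E_t^\varphi\le-\alpha\langle\varphi|r^t|^2\rangle+C_\varphi\,\alpha\sqrt{D_t\Gamma_t\varrho_t}+C_\varphi(h^2+D_t)\alpha\varrho_t.$$

The middle term comes from differences of $\varphi$, and the last is the second-order remainder. Since $\alpha D_t=\omega_t/\ln q$, (10) bounds their sum over all $t$ by a constant times $(\ln q)^{-1/2}+h^2+D_0$. Therefore

$$\langle\varphi u^t\rangle\le\langle\varphi U_s\rangle+o(1)\qquad\text{uniformly for }t_s\le t\le T.\tag{11}$$

*Step 3: a balance law for the loss profile.* Fix $t$ and drop it from the notation. Taylor's formula gives

$$\partial_a^cu=p_a+r\cdot\partial_a^c\theta+D\,\Delta_h\theta\cdot\partial_a^c\theta+\varepsilon_a,\qquad\langle|\varepsilon_a|\rangle\le Ch/D.$$

Here $p$ is the contribution of the descriptor. It satisfies $|p|\le1$, and $p=\nabla_\lambda f\in\mathcal C$ on the interior cubes of $\Omega$. The term $r\cdot\partial_a^c\theta$ has mean absolute value at most $CI$.

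Let $\tau_b$ denote translation by one cube in direction $b$. The discrete product rule gives the exact identity

$$\partial_b^-\partial_b\theta\cdot\partial_a^c\theta=\partial_b^-\big(\partial_b\theta\cdot\tau_b\partial_a^c\theta\big)-\tfrac12\partial_a^-\big(\partial_b\theta\cdot\tau_a\partial_b\theta\big).$$

So $D\,\Delta_h\theta\cdot\partial_a^c\theta$ is the discrete divergence of a field whose mean absolute value is at most $C\Gamma$.

Each difference quotient is the distributional derivative of an average along a segment of length $h$ or $2h$. Such averaging does not increase $L^1$ norms. It changes $u$ in mean by at most $h\langle|\partial_au|\rangle\le Ch/D$, where we used (10) and $|\nabla_\theta f|^2\le2u$. Absorbing this change into the divergence term, we obtain

$$\nabla u=p+g+\operatorname{div}S,\qquad\langle|g|+|S|\rangle\le C(\Gamma+I+h/D),\tag{12}$$

in the sense of distributions, for a vector field $g$ and a matrix field $S$.

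*Step 4: compactness.* The errors in (a) and (b) are bounded, by (10). If either assertion failed, Step 1 would supply a sequence of instances and times $t\ge t_s$ with $q\to\infty$ and $\Gamma+\varrho+I\to0$, along which the error stays bounded away from zero. We show that it tends to zero along a subsequence.

By (12), with $\Delta$ the Laplacian of the torus,

$$u=\langle u\rangle+\Delta^{-1}\operatorname{div}p+\Delta^{-1}\operatorname{div}g+\Delta^{-1}\operatorname{div}\operatorname{div}S.$$

The sum of the first two terms is bounded in $H^1$, so along a subsequence it converges in $L^2$ to some $V$. The third term tends to zero in $L^1$, because its convolution kernel is integrable. For the fourth, the periodic Calderón–Zygmund inequality [20] states that

$$\big|\{|\Delta^{-1}\operatorname{div}\operatorname{div}S|>\sigma\}\big|\le C\|S\|_{L^1}/\sigma\qquad\text{for all }\sigma>0.$$

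Thus $u\to V$ in measure. Since $u\ge0$ and $\langle u\rangle\to\langle V\rangle$, Scheffé's lemma gives convergence in $L^1$.

Pass to a further subsequence along which $U_s$ converges uniformly and $\mathcal C$ converges in Hausdorff distance. By (12), $\nabla V$ is the weak limit of $p$, so it lies in the limit of $\mathcal C$ almost everywhere in $\Omega$. By (11), $V$ lies below the limit of $U_s$. Hence $V$ is Lipschitz and satisfies both defining inequalities of $\mathcal V_s$ for the limiting data.

For each instance in the sequence, the function

$$\lambda\mapsto\min_{\lambda'}\,[\,\min\{V,U_s\}(\lambda')+c(\lambda-\lambda')\,]$$

belongs to that instance's $\mathcal V_s$. These functions converge uniformly to $V$, which proves (a).

For (b), summation by parts and $|\partial_a\nabla_\theta f|\le|\partial_a\theta|+1$ give

$$\langle|\nabla_\theta f|^2\rangle\le\sqrt{2\varrho}+2\Gamma+\sqrt{2kD\Gamma}\to0.$$

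Along a subsequence, $u\to V$ and $\nabla_\theta f\to0$ almost everywhere. Since $f^*$ is 1-Lipschitz, the gap condition forces

$$V-f^*\in\{0\}\cup[\gamma,\infty)$$

almost everywhere, and hence everywhere by continuity. At $\lambda'$ we have $V-f^*\le U_s-f^*<\gamma$. As $\Omega$ is connected, $V=f^*$. ∎

Independent gradient steps after $T_0$ can only lower each loss. The upper bounds given by (9) and by part (b) therefore persist.

### E. Summary and Time Complexity

Algorithm 1 collects the steps of the crossover.

> **Algorithm 1: Cross**
>
> **Input:** parents $a,b$; a gradient oracle; $\beta$; $\ell$.
>
> 1. Take one gradient step from each parent and form the edges (3).
> 2. Draw $I,J$ independently from the weights $w$.
> 3. For $t=0,\dots,2n-2$, apply (4) to all pairs with $i+j=t$.
> 4. Return $x_{IJ}$, or the mean output $\bar x$ for Theorem 3.

Each gradient evaluation is accompanied by $O(d)$ arithmetic operations. Only $O(\ell^2)$ models need to be stored. The updates on an antidiagonal are independent, so one call takes $O(\ell^2)$ parallel rounds.

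## V. Synthetic Examples

Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $\psi,\psi',\psi''$ bounded. Suppose its only critical points are nondegenerate minima at $\pm1$ and a nondegenerate maximum at $0$, and that $\psi(1)=0$ and $\psi(-1)=1$.

### A. Transfer Succeeds Where Every Independent Run Fails

For small $\epsilon>0$ and $\lambda\in[0,1]$, consider

$$f(\theta|\lambda)=\psi(\theta_1)+\psi(\theta_2)-\epsilon(3\lambda-2)\sin\theta_1-\epsilon(1-3\lambda)\sin\theta_2+4\epsilon.$$

This is affine in $\lambda$, so it is a weighted sum of two task losses. Start at $\theta^0=0$.

Independent gradient flow keeps $\theta_1\le0$ when $\lambda\le2/3$, and it keeps $\theta_2\le0$ when $\lambda\ge1/3$. Every independent run therefore has loss at least $1$, although $f^*\le5\epsilon$.

Each module satisfies the gap condition near its global minimum. The first module is solved at $\lambda=1$ and the second at $\lambda=0$. After normalization, Theorem 4(c) shows that MTGD asymptotically attains the optimal loss across the weights.

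### B. Recombination Succeeds Where Selection and Averaging Fail

Let $F(\theta)=\sum_{\nu=1}^d\psi(v_\nu\cdot\theta)$ for an unknown orthonormal basis $(v_\nu)$. Obtain $K$ parents as the limits of gradient flow from independent standard Gaussian points. Their coordinates in this basis are independent uniform signs. The best recombination has expected loss $2^{-K}d$, so Theorem 2 attains $(2^{-K}+O(\eta))d$.

Now take any linear combination $\theta$ of the parents, even one chosen with full knowledge of $F$, and continue by gradient flow. The final loss is at least the number of $\nu$ with $v_\nu\cdot\theta\le0$. For fixed coefficients, each such event has probability at least $1/2$. Uniform convergence over halfspaces in $\mathbb R^K$ [21] bounds the expected deviation of their frequency by $O(\sqrt{K/d})$. Hence even the best combination has expected final loss at least $d/2-O(\sqrt{Kd})$. This covers both selection of a parent and model soups.

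Our method cannot be learning the basis. Consider the span of the parents, $t$ query points and their gradients. Composing $F$ with any rotation that fixes this span leaves all oracle answers unchanged. As long as $K+2t\le d-2$, a continuum of bases is consistent with the whole run.

## VI. Conclusion

Parameter transfer can select among local optima without comparing their losses, and it can do so in all hidden additive modules at once. A neighbor-averaging iteration with momentum achieves this at a polynomial, dimension-free cost. The original MTGD iteration also selects, in the limit of many subproblems, when its transfer coefficients decay as $1/t$.

The results have limits. The exponents in Theorems 1 and 2 are large, and we prove no matching lower bounds. The modules must be orthogonal and can interact only weakly. Theorem 4 is asymptotic, and its proof contains errors that decay only as a power of $1/\log N$. We have not tested the crossover on neural networks. Finding the optimal query complexity of recombination, and treating nonorthogonal or strongly interacting modules, remain open problems.

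## References

[1] L. Bai, A. Gupta, and Y.-S. Ong, "Multi-task learning with multi-task optimization," arXiv:2403.16162, 2024.

[2] A. Gupta, Y.-S. Ong, and L. Feng, "Multifactorial evolution: Toward evolutionary multitasking," *IEEE Trans. Evol. Comput.*, 2016.

[3] A. Gupta and Y.-S. Ong, "Genetic transfer or population diversification? Deciphering the secret ingredients of evolutionary multitask optimization," arXiv:1607.05390, 2016.

[4] J. A. K. Suykens, J. Vandewalle, and B. De Moor, "Intelligence and cooperative search by coupled local minimizers," *Int. J. Bifurcation Chaos*, 2001.

[5] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," arXiv:2003.02818, 2020.

[6] J. H. Holland, *Adaptation in Natural and Artificial Systems*. University of Michigan Press, 1975.

[7] R. Tinós, D. Whitley, and F. Chicano, "Partition crossover for pseudo-Boolean optimization," in *Proc. FOGA*, 2015.

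[8] R. B. Heckendorn and A. H. Wright, "Efficient linkage discovery by limited probing," *Evol. Comput.*, 2004.

[9] M. Wortsman et al., "Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time," in *Proc. ICML*, 2022.

[10] J. Leng, Y. Zheng, and X. Wu, "A quantum-classical performance separation in nonconvex optimization," arXiv:2311.00811, 2023.

[11] D. Herman et al., "Mechanisms for quantum advantage in global optimization of nonconvex functions," arXiv:2510.03385, 2025.

[12] C. Fiedler and T. Roith, "Consensus-based optimization for linearly separable functions," arXiv:2609.01317, 2026.

[13] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

[14] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," arXiv:1208.4080, 2012.

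[15] K. Takeuchi, T. Tanaka, and K. Kasai, "A potential theory of general spatially-coupled systems via a continuum approximation," arXiv:1301.5728, 2013.

[16] E. Risler, "Global behaviour of bistable solutions for gradient systems in one unbounded spatial dimension," arXiv:1604.02002, 2016.

[17] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Math.*, 1988.

[18] T. Gallay and S. Slijepčević, "Energy flow in formally gradient partial differential equations on unbounded domains," *J. Dynam. Differential Equations*, 2001.

[19] W. K. Allard, "An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled," *Proc. Sympos. Pure Math.*, vol. 44, 1986.

[20] A. P. Calderón and A. Zygmund, "Singular integrals and periodic functions," *Studia Math.*, 1954.

[21] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
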